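\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Determinant Proof of the Greif--He Eigenvalue Theorem for the Marker-and-Cell Stokes--Darcy System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Greif and He on the ideal block diagonal preconditioner for the Marker-and-Cell (MAC) discretization of the Stokes--Darcy equations. The setting is theirs: two square subdomains, a uniform grid, Dirichlet outer boundary conditions, and positive constant parameters. We replace the case analysis of eigenvectors by one factorization of the characteristic polynomial, from which the known lower bounds on the multiplicities can be read off. An elementary energy inequality then shows that these multiplicities are exact, which had been confirmed only numerically, and yields the two eigenvalue counts in the theorem.
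\end{abstract}

\vskip0.3cm {\bf Keywords.} Stokes--Darcy equations, Marker-and-Cell, block diagonal preconditioner, characteristic polynomial, algebraic multiplicity

\vskip0.3cm {\bf AMS.} 65F08, 15A18, 65N06

\section{Introduction}

A free fluid in contact with a porous medium is commonly modeled by the Stokes--Darcy equations; see the survey \cite{DQ}. The Marker-and-Cell scheme \cite{HW}, in the version of \cite{SOL}, turns them into a double saddle-point system with a nonsymmetric velocity block. Greif and He \cite{GH} studied Schur complement preconditioners for this system. Their principal spectral result, \cite[Theorem 4.1]{GH}, concerns the block diagonal one. It lists four eigenvalues of the preconditioned matrix with their algebraic multiplicities, and it bounds the number of other eigenvalues in $(0,1)$ and in $(1,\infty)$.

Related spectra are well understood under other hypotheses. Classical saddle-point systems are treated in \cite{MGW,Ipsen}, and symmetric double and multiple ones in \cite{BG,SZ}. In \cite{CJL} the block diagonal preconditioner is analyzed without symmetry, provided that the trailing diagonal blocks vanish. These results do not cover the MAC matrix, whose velocity block can even have an indefinite symmetric part \cite[Remark 7]{CL}.

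The proof in \cite{GH} sets components of an eigenvector to zero, one case at a time. In a later note \cite{GHnote}, its authors point out that this gives only lower bounds on the multiplicities, and they report numerical confirmation of equality. The same technique is applied to an inexact preconditioner in \cite{Greif}. The recent paper \cite{CL} quotes the multiplicities as lower bounds and observes equality in a computation. The two interval counts also need more than the rank argument given for them; see Remark~\ref{rem:rank}. We know of no earlier proof of the full statement.

Our proof starts from the characteristic polynomial. A short elimination writes it as a product of explicit factors and one determinant whose order is the number of interface unknowns. This step alone recovers the lower bounds, without constructing any eigenvectors. Exactness and the interval counts are then statements about the small determinant. They follow from a single inequality for discretely divergence-free velocities. From \cite{GH} we take only the definitions of the matrices.

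The general tools are classical. The projector that produces the golden ratio comes from \cite{MGW,Ipsen}, and reduction to the interface is standard in domain decomposition \cite{DQ}. We count zeros by the homotopy that underlies Rouch\'e's theorem; see \cite{Melman} for the use of that theorem with matrix polynomials.

Section~\ref{sec:eq} recalls the model. Section~\ref{sec:disc} describes the matrices and proves the inequality. The theorem is proved in Section~\ref{sec:spec}, and Section~\ref{sec:concl} contains closing comments.

\section{Governing equations}\label{sec:eq}

Let $\Omega_s$ and $\Omega_d$ be equal squares, the first on top of the second, with common side $\Gamma$. The Darcy pressure $\phi$, the Stokes velocity $\mathbf u=(u,v)$, and the Stokes pressure $p$ satisfy
\[
-\kappa\Delta\phi=f^d\ \text{ in }\Omega_d,\qquad
-\nu\Delta\mathbf u+\nabla p=\mathbf f^s,\quad \nabla\cdot\mathbf u=0\ \text{ in }\Omega_s .
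\]
On $\Gamma$ we impose mass conservation, balance of normal forces, and the Beavers--Joseph--Saffman condition:
\[
v=-\kappa\phi_y,\qquad p-\phi=2\nu v_y,\qquad u=\frac{\nu}{\alpha}(u_y+v_x).
\]
Dirichlet data for $\phi$ and $\mathbf u$ are given on the outer boundary. The constants $\kappa,\nu,\alpha$ are positive and otherwise arbitrary.

\section{Discretization}\label{sec:disc}

\subsection{The linear system}

Each square is divided into $n\times n$ cells of side $h$, where $n\ge2$. The coefficient matrix of \cite{GH} and its block diagonal preconditioner are
\[
\mathcal K=\begin{pmatrix}A_d&G^T&0\\ G&-A_s&B^T\\ 0&B&0\end{pmatrix},\qquad
\mathcal M_1=\begin{pmatrix}A_d&0&0\\ 0&S_1&0\\ 0&0&S_2\end{pmatrix},
\]
where $S_1=A_s+GA_d^{-1}G^T$ and $S_2=BS_1^{-1}B^T$. The diagonal blocks have orders $n^2$, $2n^2-n$, and $n^2$. We multiply both matrices on both sides by $\operatorname{diag}(I,h\nu^{-1/2}I,\nu^{1/2}I)$ and keep the same names. This removes the factor $\nu/h^2$ from $A_s$ and the factor $1/h$ from $B$. It preserves the formulas for $S_1$ and $S_2$, and it changes $\mathcal M_1^{-1}\mathcal K$ by a similarity.

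\subsubsection*{The matrices $A_s$ and $B$}

We group the Stokes unknowns by horizontal grid rows, numbered upward from $\Gamma$. A velocity vector is
\[
z=(u_0,\dots,u_{n-1};\,v_0,\dots,v_{n-1}),\qquad u_j\in\mathbb R^{n-1},\quad v_j\in\mathbb R^n,
\]
with $v_0$ on $\Gamma$. A pressure vector has rows $p_0,\dots,p_{n-1}\in\mathbb R^n$. Let $D$ be the $(n-1)\times n$ difference matrix, $(Dg)_i=g_{i+1}-g_i$. Its kernel is spanned by the all-ones vector $e$, and $D^T$ is injective. The matrix
\[
L=D^TD+\operatorname{diag}(2,0,\dots,0,2)
\]
is symmetric positive definite. The block rows of $A_sz$ that belong to $u_j$, to $v_0$, and to $v_j$ are, respectively,
\begin{subequations}
\begin{align}
&(DD^T+2I)u_j-u_{j-1}-u_{j+1}, &&0\le j\le n-1,\\
&2(v_0-v_1),\\
&r_j:=(L+2I)v_j-v_{j-1}-v_{j+1}, &&1\le j\le n-1.
\end{align}
\end{subequations}
At the top wall, $v_n=0$ and $u_n=-u_{n-1}$. The discrete slip condition $\frac12(u_0+u_{-1})=\frac{\nu}{\alpha h}(u_0-u_{-1}+Dv_0)$ gives the other ghost row:
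\[
u_{-1}=(1-2\tau)u_0+(1-\tau)Dv_0,\qquad \tau=\frac{\alpha h}{2\nu+\alpha h}\in(0,1).
\]
The negated divergence and its transpose are
\begin{equation}\label{eq:B}
\begin{aligned}
(Bz)_j&=D^Tu_j+v_j-v_{j+1},\qquad 0\le j\le n-1,\\
B^Tp&=(Dp_0,\dots,Dp_{n-1};\,p_0,\,p_1-p_0,\dots,p_{n-1}-p_{n-2}).
\end{aligned}
\end{equation}
In particular, $B^T$ is injective.

\subsubsection*{The matrices $A_d$ and $G$}

Define the $(2n^2-n)\times n$ matrix $E$ by $E^Tz=v_0$. The Darcy matrix $A_d$ is symmetric positive definite. The only nonzero block of $G$ is a multiple of $I_n$ that links $v_0$ to the adjacent row of Darcy cells. Hence
\[
GA_d^{-1}G^T=ETE^T,
\]
where $T$ is a positive multiple of a principal submatrix of $A_d^{-1}$. All that we use about $T$ is that it is symmetric positive definite.

\subsection{Properties of the matrices}

Given $v_0$, solve the positive definite system $r_1=\dots=r_{n-1}=0$ for $v_1,\dots,v_{n-1}$, and set $\Lambda v_0=2(v_0-v_1)$. Thus $\Lambda$ is the Schur complement, on the interface, of the $v$-block of $A_s$.

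In an orthonormal eigenbasis of $L$ this system decouples. For an eigenvalue $\ell=2\cosh\xi-2$ of $L$, with $\xi>0$, the solution with interface value $1$ is
\begin{equation}\label{eq:w}
w_j=\frac{\sinh((n-j)\xi)}{\sinh(n\xi)},\qquad 0\le j\le n.
\end{equation}
Put $\rho=w_1\in(0,1)$ and $m=1-\rho$. In this basis $\Lambda$ is diagonal with entries $2m$, so it is symmetric positive definite.

\begin{lemma}\label{lem:energy}
If $z\ne0$ is real and $Bz=0$, then $z^TA_sz>v_0^T\Lambda v_0$.
\end{lemma}

\begin{proof}
Put $d_j=v_{j+1}-v_j$, so that $Bz=0$ reads $D^Tu_j=d_j$. Summation by parts in the $u$ rows gives
\[
z^TA_sz=\sum_{j=0}^{n-1}\|d_j\|^2+\sum_{j=1}^{n-1}\Big(\|u_j-u_{j-1}\|^2+v_j^Tr_j\Big)
+2\|u_{n-1}\|^2+2\tau\|u_0\|^2-(3-\tau)v_0^Td_0 .
\]
Since $D^TD\preceq L$, we have $\|u\|^2\ge(D^Tu)^TL^{-1}(D^Tu)$ for every $u\in\mathbb R^{n-1}$. Also, $D^T(u_j-u_{j-1})=d_j-d_{j-1}=Lv_j-r_j$. Therefore
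\[
\|u_0\|^2\ge d_0^TL^{-1}d_0,\qquad
\|u_j-u_{j-1}\|^2+v_j^Tr_j\ge r_j^TL^{-1}r_j+v_j^T(d_j-d_{j-1}).
\]
Using $\sum_{j=1}^{n-1}v_j^T(d_j-d_{j-1})=-\sum_{j=0}^{n-1}\|d_j\|^2-v_0^Td_0$, we obtain
\[
z^TA_sz\ \ge\ Q:=\sum_{j=1}^{n-1}r_j^TL^{-1}r_j+2\tau\,d_0^TL^{-1}d_0-(4-\tau)v_0^Td_0 .
\]

The form $Q$ decouples in the eigenbasis of $L$, and the $v_j$ are not all zero because $D^T$ is injective. It therefore suffices to take $L=\ell$ and scalars $v_j$, not all zero, and to prove $Q>2mv_0^2$.

By \eqref{eq:w}, the ratio $w_{j+1}/w_j=\cosh\xi-\sinh\xi\,\coth((n-j)\xi)$ decreases with $j$, so $0\le w_j\le\rho^j$. Consequently,
\[
\ell\rho=1-2\rho+w_2\le m^2,\qquad
\ell\sum_{j=1}^{n-1}w_j^2\le\frac{m^2}{\rho}\cdot\frac{\rho^2}{1-\rho^2}=\Big(\frac2m+\frac1\rho\Big)^{-1}.
\]
Write $d_0=mc$. Since $(\ell+2)w_j=w_{j-1}+w_{j+1}$, the following sum telescopes:
\[
b:=\sum_{j=1}^{n-1}w_jr_j=v_1-\rho v_0=m(c+v_0).
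\]
The Cauchy--Schwarz inequality for this sum now yields
\begin{align*}
Q&\ge\Big(\frac2m+\frac1\rho\Big)b^2+2\tau\rho c^2-(4-\tau)mcv_0\\
&=2mv_0^2+\frac{b^2}{\rho}+2mc^2+\tau\big(2\rho c^2+bc-mc^2\big)\\
&\ge2mv_0^2+\tau(b^2+bc+c^2).
\end{align*}
The last step uses $\tau<1$, $\rho<1$, and $m+2\rho>1$. Thus $Q\ge2mv_0^2$. Equality would force $b=c=0$, hence $v_0=v_1=0$ and $0=Q=\sum_j r_j^2/\ell$. The recurrence $r_j=0$ would then make every $v_j$ vanish.
\end{proof}

The matrix $S_1$ is block triangular with respect to the splitting into $u$ and $v$. Its $u$-block is positive definite, since it is the sum of $I\otimes DD^T$ and a positive semidefinite vertical difference matrix. Its $v$-block has the interface Schur complement $\Lambda+T$. Hence $S_1$ is nonsingular, and
\begin{equation}\label{eq:W}
W:=E^TS_1^{-1}E=(\Lambda+T)^{-1}\quad\text{is symmetric, with}\quad 0\prec W\prec T^{-1}.
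\end{equation}
Applied to real and imaginary parts, Lemma~\ref{lem:energy} says that
\begin{equation}\label{eq:key}
\re z^*S_1z>v_0^*W^{-1}v_0\qquad\text{for all complex $z\ne0$ with $Bz=0$.}
\end{equation}
It follows that $S_2$ is nonsingular. Indeed, if $S_2p=0$, then $z=S_1^{-1}B^Tp$ satisfies $Bz=0$ and $z^*S_1z=0$, so $z=0$ and $p=0$. We may therefore define
\[
P=S_1^{-1}B^TS_2^{-1}B,\qquad V=E^TPS_1^{-1}E.
\]
The matrix $P$ is a projector of rank $n^2$, with $B(I-P)=0$ and $(I-P)S_1^{-1}B^T=0$. By \eqref{eq:B}, $Ee$ is the image under $B^T$ of the constant pressure $1$. Hence
\begin{equation}\label{eq:e}
(W-V)e=0,\qquad e^T(W-V)=0 .
\end{equation}

\begin{lemma}\label{lem:V}
Every nonzero $g\in\mathbb C^n$ satisfies $\re g^*Vg>0$ and $|g^*Vg|\le g^*Wg$. The kernel of $W-V$ is spanned by $e$.
\end{lemma}

\begin{proof}
Let $z=(I-P)S_1^{-1}Eg$. Then $Bz=0$, $v_0=(W-V)g$, and $S_1z=Eg-B^Tp$ for some $p$. Thus $z^*S_1z=v_0^*g$, and substitution in \eqref{eq:key} gives
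\begin{equation}\label{eq:V}
\re g^*Vg\ge\|W^{-1/2}Vg\|^2,\qquad\text{with equality only if $z=0$.}
\end{equation}
So $\re g^*Vg>0$ if $z\ne0$. If $z=0$, the same holds because $Vg=Wg$. The second inequality follows from
\[
|g^*Vg|^2\le(g^*Wg)\,\|W^{-1/2}Vg\|^2\le(g^*Wg)\,|g^*Vg|.
\]
Finally, if $Vg=Wg$, then \eqref{eq:V} is an equality, so $z=0$ and $Eg=B^Tp$. By \eqref{eq:B}, $g=p_0$ and $Dp_0=0$, so $g$ is a multiple of $e$.
\end{proof}

\section{Spectral analysis}\label{sec:spec}

We now prove \cite[Theorem 4.1]{GH}. Eigenvalues are always counted with algebraic multiplicity. Write
\[
q=q(\lambda)=\lambda^2+\lambda-1,\qquad \lambda_\pm=\frac{-1\pm\sqrt5}{2},
\]
so that $\lambda_\pm$ are the roots of $q$.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $\kappa,\nu,\alpha,h>0$. For the matrices of Section~\ref{sec:disc}, the spectrum of $\mathcal M_1^{-1}\mathcal K$ contains
\begin{enumerate}[(i)]
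\item the value $1$ exactly $n^2-n$ times;
\item the value $-1$ exactly $(n-1)^2$ times;
\item each of $\lambda_+$ and $\lambda_-$ exactly $n^2-n$ times.
\end{enumerate}
Moreover:
\begin{enumerate}[(a)]
\item Exactly $n$ eigenvalues satisfy $\re\lambda>0$ and $|\lambda|>1$. In particular, $(1,\infty)$ contains at most $n$ eigenvalues.
\item Exactly $n$ eigenvalues satisfy $\re\lambda>0$, $|\lambda|<1$, and $\lambda\ne\lambda_+$. In particular, $(0,1)\setminus\{\lambda_+\}$ contains at most $n$ eigenvalues.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\chi(\lambda)=\det(\lambda I-\mathcal M_1^{-1}\mathcal K)$, and suppose first that $\lambda\notin\{0,\pm1,\lambda_\pm\}$. Eliminate the first and third diagonal blocks of $\lambda\mathcal M_1-\mathcal K$ and use $A_s=S_1-ETE^T$. This gives
\[
\chi(\lambda)=(\lambda-1)^{n^2}\lambda^{n^2}\det\Big(R-\frac{\lambda}{\lambda-1}S_1^{-1}ETE^T\Big),\qquad
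R=(\lambda+1)I-\frac1\lambda P .
\]
The matrix $R$ acts as $q/\lambda$ on the range of $P$ and as $\lambda+1$ on its kernel, so
\[
\det R=(q/\lambda)^{n^2}(\lambda+1)^{n^2-n},\qquad R^{-1}=\frac{1}{\lambda+1}\Big(I+\frac1qP\Big).
\]
By Sylvester's identity $\det(I-XY)=\det(I-YX)$,
\[
\chi(\lambda)=(\lambda-1)^{n^2}(\lambda+1)^{n^2-n}q^{n^2}\det\Big(I_n-\frac{\lambda}{\lambda^2-1}\,T\Big(W+\frac1qV\Big)\Big).
\]
Clearing denominators, we arrive at a polynomial identity, valid for all $\lambda$:
\begin{equation}\label{eq:chi}
\boxed{\;
\begin{aligned}
\chi(\lambda)&=(\lambda-1)^{n^2-n}(\lambda+1)^{n^2-2n}q^{n^2-n}\,\det T\,\det F(\lambda),\\
F(\lambda)&=q\,\big((\lambda^2-1)T^{-1}-\lambda W\big)-\lambda V .
\end{aligned}\;}
\end{equation}

\noindent\underline{Parts (i) and (iii)}. We have $F(1)=-(W+V)$ and $F(\lambda_\pm)=-\lambda_\pm V$. These matrices are nonsingular by Lemma~\ref{lem:V}.

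\medskip
\noindent\underline{Part (ii)}. We must show that $-1$ is a simple zero of $\det F$. By Lemma~\ref{lem:V} and \eqref{eq:e}, the matrix $F(-1)=V-W$ has rank $n-1$, with left and right null vector $e$. Its adjugate is thus a nonzero multiple of $ee^T$, and $(\det F)'(-1)$ is a nonzero multiple of $e^TF'(-1)e$. Since $Ve=We$,
\[
F(\lambda)e=(\lambda+1)\big((\lambda-1)q\,T^{-1}-\lambda^2W\big)e .
\]
Hence $e^TF'(-1)e=e^T(2T^{-1}-W)e$, which is positive by \eqref{eq:W}.

\medskip
\noindent\underline{Parts (a) and (b)}. For $0\le t\le1$, let $F_t$ be $F$ with $V$ replaced by $tV$. We claim that $F_t(\lambda)$ is nonsingular on the imaginary axis and on the right half of the unit circle. This holds for $F_t(0)=T^{-1}$ and for $F_t(1)=-(W+tV)$. At every other point of these curves, $s=\lambda-1/\lambda$ is nonzero and purely imaginary. Also $|q|\ge1$ there, because $\re q\le-1$ on the axis and $|q|=|1+s|$ on the circle. For $g\ne0$, Lemma~\ref{lem:V} then gives
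\begin{equation}\label{eq:rouche}
\frac{|g^*F_t(\lambda)g|}{|\lambda|}\ \ge\ |q|\,\big|s\,g^*T^{-1}g-g^*Wg\big|-g^*Wg\ >\ 0,
\end{equation}
which proves the claim.

The polynomial $\det T\det F_t$ is monic of degree $4n$, so its zeros move continuously with $t$. By the claim, the number of zeros in each of the regions
\[
\{\re\lambda>0,\ |\lambda|>1\},\qquad \{\re\lambda>0,\ |\lambda|<1\}
\]
does not depend on $t$. At $t=0$ the polynomial is
\[
q^n\prod_{k=1}^n(\lambda^2-\mu_k\lambda-1),
\]
where $\mu_k>0$ are the eigenvalues of $TW$. Each factor $\lambda^2-\mu_k\lambda-1$ has one negative root and one in $(1,\infty)$, while $q$ has one negative root and one in $(0,1)$. So $\det F$ has exactly $n$ zeros in each region. None of them is $\lambda_+$, because $F(\lambda_+)$ is nonsingular, and \eqref{eq:chi} completes the proof.
\end{proof}

\begin{remark}
The lower bounds on the multiplicities, as established in \cite{GH,GHnote}, already follow from \eqref{eq:chi} and $F(-1)e=0$. Once $\mathcal M_1$ is taken to be well defined and nonsingular, as it is there, they require neither of our lemmas.
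\end{remark}

\begin{remark}\label{rem:rank}
The argument for (a) in the arXiv version of \cite{GH} shows that the velocity part of an eigenvector lies outside $\ker G^T$, and then appeals to $\operatorname{rank}G=n$. This bounds the dimension of each eigenspace, but not the number of eigenvalues. Some information about $A_s$, such as Lemma~\ref{lem:energy}, is necessary. For example, take the blocks (not of MAC type)
\[
A_d=1,\qquad G^T=(1\ \ 0),\qquad B=(0\ \ 1),\qquad A_s=\frac17\begin{pmatrix}-6&-2\\2&3\end{pmatrix}.
\]
Then $\chi(\lambda)=\lambda^4-2\lambda^3-5\lambda^2+6\lambda+1$, with $\chi(1)=1$ and $\chi(2)=-7$. Two eigenvalues exceed $1$, although $G$ has rank one.
\end{remark}

\begin{remark}
The $2n-1$ eigenvalues left unlocated in \cite[Remark 4.1]{GH} lie in the open left half-plane, by the proof above. Furthermore, every eigenvalue satisfies $1/4<|\lambda|<5/2$. To see this, note that the first inequality in \eqref{eq:rouche} holds for all $\lambda\ne0$. Together with $T^{-1}\succ W$, it shows that $|q|(|s|-1)\le1$ at each zero of $\det F$. But this product is at least $\frac{11}{16}\cdot\frac{11}{4}$ if $0<|\lambda|\le\frac14$, and at least $\frac{11}{4}\cdot\frac{11}{10}$ if $|\lambda|\ge\frac52$.
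\end{remark}

\section{Concluding remarks}\label{sec:concl}

The theorem of Greif and He, with exact algebraic multiplicities, rests on two facts. The first is the factorization \eqref{eq:chi}, which uses only the block structure. The second is Lemma~\ref{lem:energy}, which controls the one matrix $V$ through which nonsymmetry enters that factorization. The Darcy discretization matters only through the symmetry and positive definiteness of $A_d$. Our proof of the energy inequality does rely on the uniform tensor-product Stokes grid, and we make no claim for other grids or for inexact Schur complements.

\end{document}
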